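# Identifiable Contrastive Learning with Dependent Latent Factors: Two Views Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Tri-factor contrastive learning (triCL) makes features reproducible by combining a learnable diagonal matrix $S$ with a decorrelated encoder. Its features are eigenfunctions, however, and generally differ from the factors that generated the data. We prove that positive pairs determine those factors. The factors may be continuous or discrete and statistically dependent, both views are noisy, and the mixing is an arbitrary measurable injection. Under a completeness condition on the augmentations, the law of a positive pair determines the number of factors and the information that a view carries about each. If different values of a factor predict the other factors differently, it also determines the joint law of the clean factors and their posterior. For finite factors we weaken the completeness condition through a unique factorization theorem for tensor products of point configurations. We also replace the decorrelation constraint of triCL with a Kronecker product encoder. At every optimum of this objective, $S$ equals the latent distribution, and near-optimal solutions have squared error at most proportional to their excess loss.

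## 1 Introduction

Contrastive learning fits a similarity $f(x)^\top f(x')$ to pairs of augmented views, which determines the features only up to a linear map [2, 3]. Zhang, Wang and Wang [1] removed this freedom. Their method, triCL, uses the similarity $f(x)^\top S f(x')$ with a learnable diagonal $S$ and decorrelated features. When the leading singular values of the augmentation graph are distinct, its optimum is unique up to signs.

A main purpose of identifiability is interpretation, and for that purpose a unique solution is not enough. We want the features to describe the factors behind the data, such as shape, colour and position. Three difficulties arise together. Real factors are dependent. The natural sample is hidden, since both members of a positive pair are augmented. Finally, there are only two views, whereas the classical theory of hidden variables uses three.

Our starting point is that the data-generating process already has tri-factor form. If $c\sim\pi$ is a discrete natural sample and $\varphi_x(c)=\Pr(c\mid x)/\pi(c)$, the optimal similarity is

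$$K(x,x')=\varphi_x^\top\,\mathrm{diag}(\pi)\,\varphi_{x'}.$$

Here the importance matrix is the latent distribution, and the features are posteriors. Decorrelation excludes this solution whenever augmentations of different samples overlap. We show that another property singles it out: when each factor is augmented separately, $\varphi_x$ is a tensor product, however dependent the factors are. Our contributions are as follows.

- We prove that two noisy views identify dependent latent factors, their number and their joint law (Theorem 4.6). No smoothness, parametric family, eigengap, anchor sample or intervention is needed.
- We prove unique factorization for tensor products of indecomposable point configurations (Theorem 4.9). For finite factors, this extends identifiability to masking and to Gaussian noise of fixed strength (Theorem 4.10).
- We introduce Kronecker triCL and prove that it recovers finite latent models exactly and stably (Theorems 5.1 and 5.2). We also treat paired modalities and show by examples why the main conditions are needed.

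## 2 Related Work

**Identifiable Contrastive Features.** The spectral loss recovers a leading eigenspace [2]. TriCL [1] and later extraction methods [4] recover individual eigenfunctions when the spectrum is simple. Non-negative contrastive learning [5] recovers latent class posteriors when every class has an anchor, meaning a sample that belongs to no other class. We allow every view to be compatible with every latent state.

**Nonlinear ICA and Causal Representation Learning.** Independent sources can be identified under smooth mixing from temporal structure [6, 7, 9] or multiple views [8]. The model of [8] is closest to ours, and [9] uses the product form of eigenfunctions that independence provides. Other multi-view results identify a shared block or subspace [10, 11]. Individual dependent factors have been identified using interventions [12], conditional independence given an observed past [13], or pairwise interactions between known groups of variables [14]. In our model the factors of one view generally stay dependent given the other view, so the log-density has no additive structure to exploit.

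**Hidden Variable Models.** Three conditionally independent measurements identify a hidden variable under rank or completeness conditions [15, 16, 17]. Results for two measurements use anchor-type or scattering conditions [18, 19]. We first recover a hidden product structure inside each view. The other factors then serve as a third measurement of each factor, and our last step is a version of the diagonalization argument of [16].

**Mathematical Tools.** Detecting product tensors through quadratic equations is standard in tensor decomposition [20]. Lemma A.2 is a form of the classical description of linear maps that preserve product tensors [21]. The proof of Theorem 4.9 follows the Cartesian skeleton strategy and the Sabidussi–Vizing argument for graph products [22]. Its new ingredient is a skeleton built from linear dependencies.

## 3 Preliminary

**Contrastive Pretraining with Latent Factors.** All measurable spaces are standard Borel and all vector spaces are real. A *model* has three parts.

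1. A natural sample $c=(c_1,\dots,c_n)$ has law $\pi$. No marginal $\pi_i$ is a point mass, and $\pi$ has the same null sets as $\lambda=\bigotimes_i\pi_i$. This allows any positive density on $\mathbb R^n$ and any positive probability table.
2. An augmentation draws $z_i\sim A_i(\cdot\mid c_i)$ independently for each $i$. With $\mu_i$ the law of $z_i$, we assume $A_i(dz_i\mid c_i)=a_i^{z_i}(c_i)\,\mu_i(dz_i)$. The likelihood is jointly measurable, and each $a_i^{z_i}$ is a bounded function of $c_i$. Its mean under $\pi_i$ is one for almost every $z_i$.
3. The learner sees $x=g(z_1,\dots,z_n)$, where $g$ is a measurable injection.

A positive pair $(x,x^+)$ consists of two independent augmentations of the same $c$. We write $P$ for its law and $p$ for the law of $x$. All of $n,\pi,A_i,g$ are unknown. The model is *finite* if each $c_i$ takes finitely many values, say $q_i$.

The law of $z$ has density $m(z)=\mathbb E_\pi\prod_i a_i^{z_i}\in(0,\infty)$ with respect to $\bigotimes_i\mu_i$. The posterior density of $c$ and the density ratio of the pair are

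$$\varphi_x(c)=\frac{1}{m(z)}\prod_i a_i^{z_i}(c_i),\qquad K(x,x')=\frac{dP}{d(p\otimes p)}(x,x')=\langle\varphi_x,\varphi_{x'}\rangle_{L^2(\pi)}. \tag{1}$$

Note that $\mathbb E_x\varphi_x=1$. A *product function* is a function of the form $\prod_i u_i(c_i)$.

**Tri-factor Loss.** For a finite model, a square-integrable encoder $f$ and a diagonal $S\succeq0$, the loss of [1] is

$$\begin{aligned}\mathcal L_{\rm tri}(f,S)&=-2\,\mathbb E_{P}\,f(x)^\top Sf(x^+)+\mathbb E_{p\otimes p}\big(f(x)^\top Sf(x')\big)^2\\&=\mathbb E_{p\otimes p}\big(f(x)^\top Sf(x')-K(x,x')\big)^2-\mathbb E_{p\otimes p}K^2.\end{aligned} \tag{2}$$

## 4 Exact Latent Identifiability from Positive Pairs

Section 4.1 describes the ambiguity to be removed. Section 4.2 removes it for general factors, and Section 4.3 does so under weaker conditions for finite factors. Proofs are in Appendix A.

### 4.1 Notions of Identifiability

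The *essential span* of a feature map is the smallest closed subspace containing almost all of its values. The following is the usual linear identifiability statement, in the form we need.

**Lemma 4.1.** Let $\xi,\xi'$ be measurable maps into separable Hilbert spaces with $\langle\xi_x,\xi_y\rangle=\langle\xi'_x,\xi'_y\rangle$ for $p\otimes p$-almost every $(x,y)$. Then $\xi'_x=O\xi_x$ almost everywhere, for a unitary $O$ between their essential spans. If $\xi,\xi'$ are the posteriors of two models and essentially span $L^2(\pi),L^2(\pi')$, then $O1=1$.

Such an $O$ could mix all the factors. We define two stronger relations between models with the same $P$. Both require $n=n'$ and allow the factors to be reordered.

**Definition 4.2 (Factor equivalence).** There are unitaries $O_i:L^2(\pi_i)\to L^2(\pi'_i)$ such that, for almost every $x$, the $i$-th likelihood of $x$ in the second model is $O_i a_i^{z_i}$.

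The likelihood $a_i^{z_i}$ contains exactly the information in $z_i$ about $c_i$. Factor equivalent models therefore split every view into the same $n$ pieces of information.

**Definition 4.3 (Exact equivalence).** There are measurable bijections $\theta_i$, defined up to null sets, such that $(\theta_1(c_1),\dots,\theta_n(c_n),x)$ in the first model has the law of $(c'_1,\dots,c'_n,x)$ in the second.

Exact equivalence leaves only the names of the factors and of their values undetermined.

### 4.2 Identifiability of General Factors

We need one condition on the augmentations and one on the latent law.

**Definition 4.4 (Pair-completeness).** The channel $A_i$ is *pair-complete* if $G=0$ is the only symmetric $G\in L^1(\pi_i\otimes\pi_i)$ such that

$$\iint G(s,t)\,a_i^{z}(s)\,a_i^{z}(t)\,d\pi_i(s)\,d\pi_i(t)=0\quad\text{for }\mu_i\text{-almost every }z.$$

A model is pair-complete if all its channels are.

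Gaussian noise of random strength is pair-complete for every real-valued factor. For a binary factor, the condition says only that the likelihood ratio takes at least three values. Section 6.1 verifies these examples.

**Definition 4.5 (Separation).** The law $\pi$ is *separating* if, for every $i$, the map $c_i\mapsto\pi(dc_{-i}\mid c_i)$ is injective outside a null set.

For binary or jointly Gaussian factors, this means that no factor is independent of all the others taken together.

**Theorem 4.6.** Two pair-complete models with the same positive-pair law are factor equivalent. If one of them has a separating latent law, they are exactly equivalent.

The proof has three steps. Pair-completeness implies that the quadratic equations satisfied by the features $\varphi_x$ cut out exactly the product functions. The map $O$ must therefore preserve product functions, which forces it to act on each factor separately. Finally, dependence forces each of these actions to preserve multiplication, so it is a relabeling of values. Dependence is what removes the last rotation, and Section 6.2 shows that the rotation can survive without it.

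Conditional independence is invariant under relabeling each factor, so we obtain the following.

**Corollary 4.7.** Among pair-complete models with separating latent laws, $P$ determines every conditional independence among the clean factors. In particular, it determines the Markov equivalence class of any causal graph to which $\pi$ is Markov and faithful.

### 4.3 Identifiability of Finite Factors

Masking is not pair-complete when a factor has three or more values. For finite factors we can use linear dependencies among features in place of quadratic equations.

A *configuration* in a vector space $V$ is a set $X$ of lines through the origin that spans $V$. We call these lines its points, and write $X\otimes Y=\{x\otimes y:x\in X,\ y\in Y\}$.

**Definition 4.8.** A configuration $X$ is *indecomposable* if there is no splitting $V=U\oplus U'$ into nonzero subspaces such that every point lies in $U$ or in $U'$. It is *prime* if $\dim V\ge2$ and no linear isomorphism carries it onto $Y\otimes Y'$, where $Y,Y'$ are configurations in spaces of dimension at least two.

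**Theorem 4.9 (Unique factorization).** Let $X_1,\dots,X_n$ and $X'_1,\dots,X'_{n'}$ be indecomposable prime configurations in finite-dimensional spaces. Suppose a linear isomorphism $L$ carries $\bigotimes_iX_i$ onto $\bigotimes_jX'_j$. Then $n=n'$ and, after reordering, $L=L_1\otimes\dots\otimes L_n$.

The *cloud* of a finite factor is the support, in projective space, of the law of the line through $a_i^{z_i}\in\mathbb R^{q_i}$. We call a finite model *regular* if every cloud spans $\mathbb R^{q_i}$ and is indecomposable and prime. Primality is automatic when $q_i$ is a prime number. Every finite pair-complete model is regular, because a cloud that fails one of the three conditions lies in the zero set of a nonzero quadratic form.

**Theorem 4.10.** Two regular finite models with the same positive-pair law are factor equivalent. If one of them has a separating latent law, they are exactly equivalent.

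## 5 Kronecker Tri-factor Contrastive Learning

We now give an objective whose optimum is the latent model, and then extend identifiability to two modalities. Models in this section are finite.

### 5.1 Optimal and Near-optimal Solutions

Let $k=\prod_iq_i$, which is the rank of $K$ for a pair-complete model. The encoder has $n'$ heads $f_j(x)\in\mathbb R^{q'_j}$, where $q'_j\ge2$ and $\prod_jq'_j=k$. Each head sees the entire input and may take either sign. We define

$$f(x)=f_1(x)\otimes\dots\otimes f_{n'}(x),\qquad \mathcal L_{\rm Kron}(f,S)=\mathcal L_{\rm tri}(f,S)+\|\mathbb E_xf(x)-\mathbf 1\|^2.$$

By (2), the excess loss $\mathcal E(f,S)=\mathcal L_{\rm Kron}(f,S)+\mathbb E_{p\otimes p}K^2$ is non-negative. It vanishes at $f(x)=\varphi_x$ and $S=\mathrm{diag}(\pi)$. A *relabeling* reorders the heads and the coordinates within each head.

**Theorem 5.1.** Let the model be pair-complete with a separating latent law, and suppose $\mathcal E(f,S)=0$. Then $n'\le n$. If $n'=n$, then after a relabeling $q'_i=q_i$ and, for almost every $x$,

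$$S=\mathrm{diag}(\pi),\qquad Sf(x)=\big(\Pr(c\mid x)\big)_c,\qquad f_i(x)\propto a_i^{z_i}.$$

Thus the number of factors is the largest number of heads that attains zero excess loss. The direction of each head depends on one augmented factor, and each importance value is the probability of one combination of factors. Repeated singular values are allowed, and no sign ambiguity remains in $f$.

**Theorem 5.2.** Under the same assumptions on the model, take heads of sizes $q_1,\dots,q_n$ and fix $B\ge1$. There is a constant $C$, depending only on the model and $B$, such that every $(f,S)$ with $B^{-1}I\preceq S\preceq BI$ satisfies, after a relabeling,

$$\mathbb E_x\|f(x)-\varphi_x\|^2+\|S-\mathrm{diag}(\pi)\|^2\le C\,\mathcal E(f,S).$$

Any approximation, sampling or optimization bound on the excess loss therefore gives a recovery bound.

### 5.2 Extension to the Multi-modal Domain

In a *two-modality model*, $x$ and $y$ are generated independently given the same $c$, each with its own channels and mixing. Exact equivalence now refers to the law of $(c,x,y)$.

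**Theorem 5.3.** Suppose two finite two-modality models are regular in each modality and give the same law of $(x,y)$. If one has a separating latent law, they are exactly equivalent.

## 6 Examples

### 6.1 Verification of the Conditions

**Gaussian Noise of Random Strength.** Let $c_i\in\mathbb R$ and $z_i=(\tau,c_i+\tau\zeta)$, where $\zeta$ is standard normal and $\tau>0$ is independent and has a density. The learner is not given $\tau$, which is mixed into $x$ with everything else. The likelihood is proportional to $e^{\alpha s-\beta s^2}$, where $(\alpha,\beta)$ has a density on $\mathbb R\times(0,\infty)$.

Up to a positive factor, the integral in Definition 4.4 is the Laplace transform of the image of $G\,d\pi_i\,d\pi_i$ under $(s,t)\mapsto(s+t,s^2+t^2)$. This transform is analytic and vanishes on a set of positive measure, so the image measure is zero. The map separates unordered pairs, so $G=0$.

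**Counts of Random Depth.** Let $c_i\in[0,1]$ and $z_i=(N,\mathrm{Binomial}(N,c_i))$, where $N$ is independent of $c_i$ with full support on the non-negative integers. Then $G$ annihilates all polynomials in $st$ and $(1-s)(1-t)$. These separate unordered pairs, so the Stone–Weierstrass theorem gives $G=0$.

**Finite Channels.** Pair-completeness says that the matrices $a_i^z(a_i^z)^\top$ span the symmetric matrices. This holds for a generic channel with at least $q_i(q_i+1)/2$ outputs. For $q_i=2$, any three distinct lines suffice.

**Masking.** The cloud consists of the $q_i$ coordinate axes and the line through $\mathbf 1$. This is a spanning minimal dependent set, so it is indecomposable. It is prime because a product of configurations in dimensions $d,d'\ge2$ has either $dd'$ points or at least $dd'+2$.

**Gaussian Noise of Fixed Strength.** Suppose $c_i$ takes finitely many real values. A nonzero real exponential sum has finitely many zeros, so each hyperplane contains finitely many points of the infinite cloud. A direct-sum or tensor splitting would put infinitely many points in a proper subspace. The cloud is therefore spanning, indecomposable and prime.

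### 6.2 Necessity of the Conditions

**Separation.** In a finite model, suppose values $s\neq t$ of $c_i$ give the same conditional law of $c_{-i}$, and their likelihood ratio is bounded away from $0$ and $\infty$. Rotate the pair of measures

$$\alpha=\sqrt{\pi_i(s)}\,A_i(\cdot\mid s),\qquad\beta=\sqrt{\pi_i(t)}\,A_i(\cdot\mid t)$$

by a small angle. They stay non-negative, and $\alpha\otimes\alpha+\beta\otimes\beta$ is unchanged. Use their normalizations as new channel laws and their squared masses as the new probabilities of $s,t$. This preserves $P$ and changes the cloud by a linear isomorphism, while $\pi_i(s)$ moves through an interval. Hence a regular finite model with bounded likelihood ratios is exactly identifiable among regular models *if and only if* its latent law is separating.

**Pair-completeness.** Let $c\in\mathbb R^2$ be a correlated Gaussian vector and $x=z=c+\zeta$, with $\zeta\sim N(0,I)$. For a rotation $R$, the model $c'=Rc$, $z'=Rz$, $g'=R^{-1}$ has the same $P$ and generally different factors. So Definition 4.4 cannot be replaced by ordinary completeness, that is, injectivity of the channels.

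**Indecomposability.** For two noiseless binary factors, $(c_1,c_2)$ and $(c_1,c_1\oplus c_2)$ explain the same pairs. The clouds are spanning and prime, but decomposable.

**Primality.** A regular model with four binary factors can be grouped as $(12)(34)$ or as $(13)(24)$. Both groupings have spanning indecomposable clouds and the same $P$.

## 7 Conclusion

Positive pairs can determine the whole latent model, including the dependence among its factors. For finite pair-complete models with separating laws, the tri-factor loss with a Kronecker encoder recovers that model and stores the latent distribution in its importance matrix.

The results have limits. They assume that the latent law is equivalent to the product of its marginals. They do not cover continuous factors with additive noise of fixed strength, where the Gaussian case is a counterexample. The constant in Theorem 5.2 is not explicit, $S$ has $\prod_iq_i$ entries, and we give no guarantee for gradient descent.

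## A Proofs

### A.1 Proof of Lemma 4.1

Let $\Sigma$ be the support of the law of $(\xi_x,\xi'_x)$. By continuity, $\langle u,v\rangle=\langle u',v'\rangle$ for all $(u,u'),(v,v')\in\Sigma$. Hence $u\mapsto u'$ extends to a unitary between the essential spans. For posteriors, $\langle O^*1,\varphi_x\rangle=\langle1,\varphi'_x\rangle=1=\langle1,\varphi_x\rangle$ almost everywhere, so $O^*1=1$. ∎

### A.2 Two Lemmas on Tensor Products

Tensor products in this subsection are algebraic, and dimensions may be infinite. A *fibre* of a product set is obtained by varying one slot and fixing the others.

**Lemma A.1.** Let $X_i$ be an indecomposable configuration in $V_i$, and let $L:\bigotimes_iV_i\to\bigotimes_iV'_i$ be linear and injective. Suppose there are maps $\vartheta_i$ such that $L(\bigotimes_ix_i)=\bigotimes_i\vartheta_i(x_i)$ as lines, for all $x_i\in X_i$. Then $L=\bigotimes_iL_i$ for injective linear maps $L_i$.

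*Proof.* Fix a point of $\bigotimes_iX_i$. Restricting $L$ to the span of the $i$-th fibre through it gives an injective linear map $L_i:V_i\to V'_i$ that induces $\vartheta_i$. The injective maps $L$ and $\bigotimes_iL_i$ agree as maps of lines on $\bigotimes_iX_i$, so they have the same range.

Every point of $\bigotimes_iX_i$ is then an eigenline of $(\bigotimes_iL_i)^{-1}L$. A sum of eigenspaces is direct, so indecomposability makes the eigenvalue constant on each fibre, and hence everywhere. Absorb this constant into $L_1$. ∎

In a Cartesian product of graphs, an edge changes one slot along an edge of the corresponding graph. Call that slot its *colour*. Every colour on a cycle occurs at least twice. Thus triangles have one colour. Opposite edges of a 4-cycle have equal colours, since the pattern $i,i,j,j$ with $i\ne j$ would make two opposite vertices coincide.

**Lemma A.2.** Let $\dim V_i\ge2$, and let $L:\bigotimes_{i\le n}V_i\to\bigotimes_{j\le n'}V'_j$ be linear, injective, and map product tensors to product tensors. Suppose that no slot of $LF$ stays on one line as $F$ ranges over the nonzero product tensors. Then $n'\le n$. If $n'=n$, then $L=\bigotimes_iL_i$ after reordering.

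*Proof.* Join two lines of product tensors if they differ in exactly one slot. This gives a Cartesian product of complete graphs. Two non-proportional product tensors are adjacent exactly when their sum is a product: if they differ in slot $i$ and in another slot, their sum has rank two as a matrix between slot $i$ and the rest. Hence $L$ maps edges to edges and is injective on vertices.

Each fibre is a clique, so its image has one colour. Two fibres in direction $i$ that differ in one other slot contain opposite edges of a 4-cycle. Therefore all edges of colour $i$ map to a single colour $j(i)$.

A slot outside the range of $j$ would be constant, so $j$ is onto and $n'\le n$. If $n'=n$, then $j$ is a bijection, and slot $j(i)$ of the image depends only on slot $i$. Apply Lemma A.1 with $X_i$ the set of all lines in $V_i$. ∎

### A.3 Proof of Theorem 4.6

For $J\subseteq\{1,\dots,n\}$, let $\sigma_J$ act on pairs $(c,\tilde c)$ by exchanging $c_i$ with $\tilde c_i$ for all $i\in J$. These swaps preserve $\lambda\otimes\lambda$, and hence the null sets of $\pi\otimes\pi$. Let $W_\pi\subseteq L^2(\pi\otimes\pi)$ consist of the functions that are almost everywhere invariant under all swaps. It is closed, since an $L^2$-convergent sequence has an almost everywhere convergent subsequence.

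**Lemma A.3.**

(i) A function $F\in L^2(\pi)$ is a product function if and only if $F\otimes F\in W_\pi$.

If the model is pair-complete, the following also hold.

(ii) Any $G\in L^2(\pi\otimes\pi)$ orthogonal to $\varphi_x\otimes\varphi_x$ for almost every $x$ is orthogonal to $W_\pi$.

(iii) The posteriors essentially span $L^2(\pi)$.

(iv) Let $\pi'$ be another latent law as in Section 3. If $L:L^2(\pi)\to L^2(\pi')$ is bounded and $L\varphi_x$ is almost always a product function, then $L$ maps all product functions to product functions.

*Proof.* (i) A product function clearly gives an invariant $F\otimes F$. Conversely, let $F\ne0$ and

$$F(c)F(\tilde c)=F(c_1,\tilde c_{-1})F(\tilde c_1,c_{-1})\quad\text{almost everywhere}.$$

By Fubini's theorem we may fix $\tilde c$ with $F(\tilde c)\ne0$ for which this holds for almost every $c$. Then $F=u_1(c_1)v(c_{-1})$. The function $v$ satisfies the swap identities in the remaining slots, so we continue by induction.

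(ii) Put $r=d\pi/d\lambda$ and $\widetilde G=\sum_J\big(G\cdot(r\otimes r)\big)\circ\sigma_J\in L^1(\lambda\otimes\lambda)$. This function is symmetric in each pair $(c_i,\tilde c_i)$. By (1),

$$\int\widetilde G(c,\tilde c)\prod_ia_i^{z_i}(c_i)\,a_i^{z_i}(\tilde c_i)\,d\lambda\,d\lambda=0\quad\text{for }\textstyle\bigotimes_i\mu_i\text{-almost every }z.$$

Fix $z_2,\dots,z_n$ and integrate out all pairs except $(c_1,\tilde c_1)$. The result is symmetric, and it is integrable because the likelihoods are bounded. For almost every $z_2,\dots,z_n$ it vanishes, by pair-completeness of $A_1$. By Fubini's theorem, almost every section $\widetilde G(c_1,\tilde c_1,\cdot)$ then satisfies the displayed identity for the other $n-1$ channels. Induction gives $\widetilde G=0$. For $H\in W_\pi$, it follows that $\langle G,H\rangle=2^{-n}\int\widetilde GH\,d\lambda\,d\lambda=0$.

(iii) If $F\perp\varphi_x$ almost everywhere, apply (ii) to $G=F\otimes F$. This gives $\langle F,U\rangle^2=0$ for all bounded product functions $U$, so $F=0$.

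(iv) If $G'\perp W_{\pi'}$, then $(L\otimes L)^*G'$ satisfies the hypothesis of (ii). Hence $G'\perp LF\otimes LF$ for every product function $F$. So $LF\otimes LF\in W_{\pi'}$, and (i) applies. ∎

We regard $L^2(\pi_i)$ as the subspace of $L^2(\pi)$ consisting of functions of $c_i$.

**Lemma A.4.** Let $O:L^2(\pi)\to L^2(\pi')$ be a unitary between two models with the same $P$ and the same $n$, with $O1=1$ and $O\varphi_x=\varphi'_x$ almost everywhere. Suppose that $O$ restricts to unitaries $O_i:L^2(\pi_i)\to L^2(\pi'_i)$ and that

$$O\Big(\prod_iu_i\Big)=\prod_iO_iu_i\quad\text{for all }u_i\in L^\infty(\pi_i). \tag{3}$$

Then the models are factor equivalent. If $\pi$ is separating, they are exactly equivalent.

*Proof.* The factors of a nonzero product function are unique up to scalars. By (1) and (3), $O_ia_i^{z_i}$ is therefore proportional to the $i$-th likelihood in the second model. Both have mean one, so they are equal. This is factor equivalence.

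Now assume separation and fix $i$. Let $u$ be the indicator of a measurable rectangle in the variables $c_{-i}$, and put $h_u=\mathbb E[u\mid c_i]$. Since $O$ maps $L^2(\pi_i)$ onto $L^2(\pi'_i)$, it intertwines the orthogonal projections onto these spaces, which are conditional expectations. Thus, for $v\in L^\infty(\pi_i)$,

$$O_i(h_uv)=O\,\mathbb E[uv\mid c_i]=\mathbb E[Ou\cdot O_iv\mid c'_i]=\mathbb E[Ou\mid c'_i]\;O_iv=O_ih_u\cdot O_iv. \tag{4}$$

Let $\mathcal H$ be the set of $h\in L^\infty(\pi_i)$ with $O_i(hv)=O_ih\cdot O_iv$ for all $v\in L^\infty(\pi_i)$. It is an algebra containing the constants. It is closed under bounded pointwise convergence, by $L^2$-continuity of $O_i$ and passage to subsequences. By (4), it contains every $h_u$.

Countably many rectangles determine a probability measure on the space of $c_{-i}$. By separation, the corresponding functions $h_u$ separate points outside a null set, so they generate the Borel $\sigma$-algebra up to null sets. The monotone class theorem gives $\mathcal H=L^\infty(\pi_i)$.

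So $O_i$ is multiplicative. It maps indicators to indicators and preserves measure. Being onto, it induces an isomorphism of measure algebras. By von Neumann's theorem, such an isomorphism between standard probability spaces comes from a measure-preserving bijection $\theta_i$ defined up to null sets. That is, $O_iv=v\circ\theta_i^{-1}$.

Integrating (3) shows that $\theta=(\theta_1,\dots,\theta_n)$ carries $\pi$ to $\pi'$. Equation (3) also gives $\varphi'_x=\varphi_x\circ\theta^{-1}$. The joint law of $(c,x)$ is $\varphi_x(c)\,\pi(dc)\,p(dx)$, so the models are exactly equivalent. ∎

*Proof of Theorem 4.6.* Lemmas 4.1 and A.3(iii) give a unitary $O$ with $O\varphi_x=\varphi'_x$ and $O1=1$. By Lemma A.3(iv), both $O$ and $O^{-1}$ preserve product functions.

Apply Lemma A.2 to $O$, with $V_i=L^\infty(\pi_i)$ and with $V'_j$ the space of measurable functions of $c'_j$ modulo null sets. Their tensor products embed as spaces of functions by Fubini's theorem. No slot $j$ is constant. Otherwise, since $O1=1$, the range of $O$ would lie in the proper closed subspace of functions that do not depend on $c'_j$. Hence $n'\le n$, and symmetry gives $n'=n$.

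After reordering, Lemma A.2 gives (3). Since $O1=1$, we may rescale so that $O_i1=1$ for all $i$. Then $O_i$ is the restriction of $O$, and by continuity $O$ maps $L^2(\pi_i)$ into $L^2(\pi'_i)$. In the same way, $O^{-1}$ maps $L^2(\pi'_i)$ into some $L^2(\pi_l)$. As $\pi$ is equivalent to $\lambda$, the spaces $L^2(\pi_i)$ and $L^2(\pi_l)$ share only constants when $l\ne i$. So $l=i$ and $O_i$ is onto. Lemma A.4 completes the proof. ∎

### A.4 Proof of Theorem 4.9

**Step 1: A graph determined by linear dependencies.** Choose a vector on each point of a configuration $X$. A *relation* is a finitely supported family of coefficients whose linear combination is zero. A *circuit* is a minimal dependent set, and it carries one relation up to scale. Every relation is a combination of relations of circuits contained in its support.

Call a circuit *primitive* if its relation is not a combination of relations of circuits with fewer points. Let $\Gamma(X)$ be the graph on $X$ that joins two points when they belong to a common primitive circuit. This graph does not depend on the chosen vectors and is preserved by linear isomorphisms.

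By induction on size, the relations of primitive circuits span all relations. Suppose $X$ splits into two nonempty parts with no edge between them. Then every relation is a sum of relations on the two parts, so the spans of the parts meet only in zero. Thus $\Gamma(X)$ is connected whenever $X$ is indecomposable.

**Step 2: $\Gamma(X\otimes Y)$ is the Cartesian product of $\Gamma(X)$ and $\Gamma(Y)$.** Consider a circuit with relation $\sum_{l=1}^m\gamma_l\,x_l\otimes y_l=0$, where all $\gamma_l\neq0$. Let $d_X$ and $d_Y$ be the dimensions spanned by the $x_l$ and by the $y_l$. As $\ell$ ranges over linear functionals, the vectors $(\gamma_l\ell(y_l))_l$ form a $d_Y$-dimensional subspace of the kernel of $e_l\mapsto x_l$. Hence $d_X+d_Y\le m$.

If the circuit is not contained in a fibre, then $d_X,d_Y\ge2$, so both are at most $m-2$. Let $C_X,C_Y$ be its projections, with spaces of relations $R_X,R_Y$. The kernel of a tensor product of linear maps gives the space of relations on $C_X\otimes C_Y$ as

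$$R_X\otimes\mathbb R^{C_Y}+\mathbb R^{C_X}\otimes R_Y.$$

This is spanned by circuits inside fibres, each with at most $\max(d_X,d_Y)+1\le m-1$ points. So every primitive circuit lies in a fibre.

Next, a circuit $C\otimes\{y\}$ is primitive if and only if $C$ is primitive in $X$. A decomposition of the relation of $C$ into smaller ones lifts to the fibre. Conversely, choose $\ell$ with $\ell(y)=1$. The map $e_{x\otimes y'}\mapsto\ell(y')e_x$ sends relations to relations, does not increase the size of supports, and sends the relation of $C\otimes\{y\}$ to that of $C$. A decomposition in $X\otimes Y$ therefore gives one in $X$. The same holds with $X$ and $Y$ exchanged, which proves the claim.

**Step 3: Fibres map to fibres.** By Steps 1 and 2, $L$ induces an isomorphism between Cartesian products of connected graphs. In such a product, distance is the sum of the distances in the slots. Thus every fibre is convex, meaning that it contains all shortest paths between its points. The image of a fibre is therefore convex.

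A point that takes some slots from $u$ and the remaining slots from $v$ lies on a shortest path from $u$ to $v$. Hence a convex set is the product of its projections, and the image of a fibre in direction $i$ has the form $Y_1\otimes\dots\otimes Y_{n'}$. This image is linearly isomorphic to $X_i$. By primality, only one $Y_j$ has more than one point.

So $L$ maps each fibre into a fibre. The same is true of $L^{-1}$, so the $n$ fibres through a point map bijectively onto the $n'$ fibres through its image. In particular $n=n'$. Neighbouring parallel fibres contain opposite edges of a 4-cycle, so by connectedness the matching of directions is the same at every point. After reordering, slot $i$ of the image depends only on slot $i$. Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 4.10

Let $X_i$ and $X'_j$ be the clouds. The law of $z$ is equivalent to $\bigotimes_i\mu_i$. By (1), the law of the line through $\varphi_x$ therefore has support $\bigotimes_iX_i$, which spans $L^2(\pi)$. The same holds in the second model.

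Lemma 4.1 gives a unitary $O$ with $O1=1$ that carries one support onto the other. By Theorem 4.9, $n=n'$ and $O=\bigotimes_iO_i$ after reordering, with each $O_i$ bijective. Rescale so that $O_i1=1$. Then $O_i$ is a restriction of $O$, and Lemma A.4 applies. ∎

### A.6 Proof of Theorem 5.1

Zero excess loss means that $f(x)^\top Sf(x')=K(x,x')$ almost everywhere and $\mathbb Ef=\mathbf 1$. By Lemmas 4.1 and A.3(iii), $S^{1/2}f(x)=R\varphi_x$ for an isometry $R:L^2(\pi)\to\mathbb R^k$. Both spaces have dimension $k$, so $R$ is onto and $S$ is invertible.

Regard the diagonal of $S$ as a measure $\pi'$ with full support on $\prod_j\{1,\dots,q'_j\}$. Then $O=S^{-1/2}R$ is a unitary from $L^2(\pi)$ to $L^2(\pi')$, and $O\varphi_x=f(x)$. Taking expectations gives $O1=1$, so $\pi'$ is a probability measure.

Each $f(x)$ is a product, so $O$ preserves products by Lemma A.3(iv). Since $O$ is onto, no slot is constant. Lemma A.2 gives $n'\le n$. If $n'=n$, it gives $O=\bigotimes_iO_i$ after reordering, where each $O_i$ is bijective and can be scaled to fix $1$.

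The argument from (4) onward shows that each $O_i$ is a relabeling of values and that these relabelings carry $\pi$ to $\pi'$. That argument uses only (3), unitarity and separation of $\pi$. After relabeling, $S=\mathrm{diag}(\pi)$ and $f(x)=\varphi_x$. The remaining identities follow from (1). ∎

### A.7 Proof of Theorem 5.2

Write $D=\mathrm{diag}(\pi)$ and $\varepsilon=\mathcal E(f,S)$. Constants $C$ depend only on the model and $B$. We use [23, Lemma 5.4]: for matrices $U,V$ of the same size with $k$ columns and $V$ of rank $k$,

$$\min_{R^\top R=I}\|U-VR\|_F^2\le\frac{\|UU^\top-VV^\top\|_F^2}{2(\sqrt2-1)\,\sigma_k(V)^2},$$

where $\sigma_k(V)$ is the $k$-th singular value. Apply this in the finite-dimensional subspace of $L^2(p)$ spanned by the coordinates of $S^{1/2}f$ and $D^{1/2}\varphi$. We obtain $L=S^{-1/2}R^\top D^{1/2}$ with

$$L^\top SL=D,\qquad\mathbb E\|f(x)-L\varphi_x\|^2\le C\varepsilon,\qquad\|L\mathbf 1-\mathbf 1\|^2\le C\varepsilon. \tag{5}$$

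The pairs $(L,S)$ lie in a compact set.

Let $\mathcal I$ be the space of quadratic forms that vanish on product vectors. Its common zero set is the set of product vectors, by Lemma A.3(i). The vector $L\varphi_x$ is bounded, and its distance to that set is at most $\|f(x)-L\varphi_x\|$. A nearest product vector is also bounded, so for $Q$ in a fixed basis of $\mathcal I$,

$$\mathbb E\,Q(L\varphi_x)^2\le C\varepsilon. \tag{6}$$

Relabel to minimize $\eta=\|L-I\|+\|S-D\|$. By (5), it suffices to prove $\eta\le C\sqrt\varepsilon$. Suppose instead that there is a sequence with $\eta_l>l\sqrt{\varepsilon_l}$. Since $\eta_l$ is bounded, $\varepsilon_l\to0$. By (5) and (6), each limit point $(L,S)$ gives a product encoder $L\varphi$ with zero excess loss. Theorem 5.1 then implies $\eta_l\to0$.

Along a subsequence, $(L_l-I,S_l-D)/\eta_l$ converges to a nonzero pair $(N,\Delta)$ with $\Delta$ diagonal. Since $\sqrt{\varepsilon_l}/\eta_l\to0$, (5) and (6) give

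$$N^\top D+DN+\Delta=0,\qquad N\mathbf 1=0,\qquad\nabla Q(\varphi_x)^\top N\varphi_x=0\ \text{ a.e., for all }Q\in\mathcal I. \tag{7}$$

By Lemma A.3(ii), the form $y\mapsto\nabla Q(y)^\top Ny$ lies in $\mathcal I$. Exponentiating this linear action on $\mathcal I$ shows that $Q\circ e^{tN}\in\mathcal I$, so $e^{tN}$ preserves product vectors. It also fixes $\mathbf 1$. Lemma A.2 shows that it acts slot by slot, and by continuity it does not permute the slots for small $t$. Differentiating $e^{tN}\prod_iu_i=\prod_ie^{tN}u_i$ at $t=0$ gives $N=\sum_iN_i$, where $N_i$ acts on slot $i$ alone.

For distinct values $a,b$ of $c_i$, the first equation of (7) now gives

$$\pi(a,c_{-i})\,N_i(a,b)+\pi(b,c_{-i})\,N_i(b,a)=0\quad\text{for all }c_{-i}.$$

By separation, $\pi(a,\cdot)$ and $\pi(b,\cdot)$ are linearly independent. Hence $N$ is diagonal. Then $N\mathbf 1=0$ gives $N=0$, and so $\Delta=0$. This is a contradiction. ∎

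### A.8 Proof of Theorem 5.3

Let $\varphi_x,\psi_y$ be the posteriors given each modality, and assume $\pi$ is separating. The density ratio is $\langle\varphi_x,\psi_y\rangle_\pi=\langle\varphi'_x,\psi'_y\rangle_{\pi'}$, and all four families span their spaces. Two minimal factorizations of a finite-rank kernel differ by an invertible map. Hence $\varphi'=L\varphi$ and $\psi'=M\psi$ for isomorphisms with

$$\langle LF,MG\rangle_{\pi'}=\langle F,G\rangle_\pi. \tag{8}$$

Taking expectations gives $L1=M1=1$. As in Section A.5, $n=n'$ and both maps act slot by slot, through maps $L_i,M_i$ that fix $1$. Reorder so that $L$ preserves the slots, and let $M$ send slot $i$ to slot $\kappa(i)$.

View the multilinear form $\mathbb E_\pi\prod_ju_jv_j$ as a pairing between $(u_i,v_i)$ and all the other arguments. Its rank is at most $q_i$, because it depends on $(u_i,v_i)$ only through $u_iv_i$. Suppose $\kappa(i)\ne i$ and compute the same form in the second model using (8). The functions $L_iu_i\cdot M_iv_i$ then span $q_i^2$ dimensions. The other arguments supply an arbitrary function of every slot, so they span $L^2(\pi')$. The rank is then $q_i^2>q_i$, a contradiction. Thus $\kappa$ is the identity.

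With $u,h_u$ as in Lemma A.4 and $v,w$ functions of $c_i$, (8) gives

$$\langle L_i(h_uv),M_iw\rangle_{\pi'}=\langle uv,w\rangle_\pi=\big\langle\mathbb E[Lu\mid c'_i]\,L_iv,\ M_iw\big\rangle_{\pi'}.$$

Since $M_i$ is onto, $L_i(h_uv)=\mathbb E[Lu\mid c'_i]\,L_iv$, and $v=1$ identifies the first factor as $L_ih_u$. As in Lemma A.4, $L_i$ is then multiplicative, so it is a relabeling of values. Equation (8) with $G=1$ shows that these relabelings carry $\pi$ to $\pi'$. Hence $L$ is unitary and $M=L$. The latent laws and both posteriors agree after relabeling, which is exact equivalence. ∎
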